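# Minimax and posterior rates in the supremum L₁ norm for mixtures with covariate dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conditional densities that are mixtures of an arbitrary kernel. Each weight, divided by its average, lies in a fixed $\alpha$-Hölder ball as a function of $x\in[0,1]^d$, and the covariate density is bounded away from zero and infinity. Suppose that the minimax rate without covariates is $n^{-\gamma+o(1)}$, $\gamma>0$. We prove that the minimax rate uniformly in $x$ is $n^{-\min\{\gamma,\alpha/(2\alpha+d)\}+o(1)}$, so that only the harder of the mixture problem and the regression problem counts. This holds for the $L_1$ loss and for every bounded separable seminorm on the mixing measure that is not trivial. When $\gamma>\alpha/(2\alpha+d)$ the rate is exactly $(\log n/n)^{\alpha/(2\alpha+d)}$. Procedures that treat the cells of a regular grid separately are polynomially slower whenever $\gamma<1/2$. For $\alpha\le1$ and Hölder log-weights, we also build a prior from independent copies of a prior on densities. Under prior mass, entropy and tail conditions, and with $\gamma$ now the rate exponent of that density prior, its posterior attains the same rate in the supremum $L_1$ norm, up to logarithms, without knowledge of $\alpha$ or $\gamma$.

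**Key words and phrases:** Conditional density estimation, Dependent mixtures, Minimax rate, Posterior asymptotics.

## 1 Introduction

Let $(Y,X)_{1:n}$ be an iid sample from the density $f_0(y|x)q(x)$, with $x\in[0,1]^d$. Accurate prediction at every chosen covariate value requires control of

$$\|f-f_0\|_{1,\infty}=\sup_x\|f(\cdot|x)-f_0(\cdot|x)\|_1 .$$

De Blasi and Walker (2016) studied this loss for a prior that partitions the covariate space and gives each cell an independent density. Two conditional densities are then either equal or independent. Their best rate was $n^{-1/6}$. They left open the minimax rate for any large class, and the analysis of priors with a gradual form of dependence.

We address both questions for mixtures with covariate dependent weights,

$$f_0(y|x)=\int k(y|\theta)\,G_x(d\theta),\qquad G_x(d\theta)=w(x,\theta)\,\nu(d\theta). \tag{1}$$

Their Example 2 is the case of a normal kernel and Lipschitz log-weights. Here the kernel $k$ is known but arbitrary, and $\nu$ and $w$ are unknown.

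Suppose that a single mixture can be estimated from $m$ observations at rate $m^{-\gamma}$, and that the weights are $\alpha$-smooth in $x$. Working separately in cells of side $h$ gives an error $h^\alpha+(nh^d)^{-\gamma}$, and hence the familiar exponent $(1/\gamma+d/\alpha)^{-1}$. We show that the minimax exponent is instead

$$\min\Big\{\gamma,\ \frac{\alpha}{2\alpha+d}\Big\}.$$

Nothing is assumed about the estimator that achieves $m^{-\gamma}$, and there is no smoothness, entropy or envelope condition on the kernel. The loss may be any bounded separable seminorm on the mixing measure. A polynomial minimax rate for a mixture or deconvolution problem therefore determines the exponent of its conditional version.

The gain comes from estimating differences. The mixing measures of neighbouring cells differ by $h^\alpha$ times a bounded reweighting of $\nu$, and the covariate provides an unbiased but very noisy observation of the reweighting factor. Our main tool, Proposition 3.1, says that noise of variance $\sigma^2$ in such a factor costs little more than dividing the sample size by $\sigma^2$, whatever the kernel and the loss. The same idea leads to a prior in which the contrasts between cells are independent, so that dependence between conditional densities fades gradually.

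We turn to earlier work. Rates of the familiar form were obtained for smoothness classes by Efromovich (2007), Bertin et al. (2016) and Li et al. (2022). Posterior rates for losses averaged over $x$ are given by Norets and Pati (2017) and Norets and Petterson (2026). Supremum norm rates for specific priors are due to Castillo (2014), Hoffmann et al. (2015) and Naulet (2022), among others. The closest precedent for our exponent is the theory of mixed smoothness (Neumann, 2000; Lin, 2000), which rests on tensor product expansions. A general mixture class has no such expansion. For a real valued linear functional, comparisons like Proposition 3.1 follow from the modulus of continuity of Donoho and Liu (1991); see also Polyanskiy and Wu (2019). For classification with noisy labels the analogous cost goes back to Angluin and Laird (1988). Our prior is a dependent tail-free process (Jara and Hanson, 2011) with the roles of $X$ and $Y$ exchanged. Writing a density ratio as a product of classification odds is also the idea of Rhodes et al. (2020).

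Section 2 states the results and gives examples, and Section 3 proves the theorems. Section 4 discusses the weight condition, independent cells and some limitations. Two technical arguments are in the Appendix.

**Notation and conventions.** The response space and the latent space $\Theta$ are standard Borel. The kernel $k(y|\theta)$ is a jointly measurable density with respect to a $\sigma$-finite measure. Let $\mathbb M$ be the space of finite signed measures on $\Theta$, and put $k_S=\int k(\cdot|\theta)S(d\theta)$. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $K(f,g)=\int f\log(f/g)$ and $\chi^2(f,g)=\int f^2/g-1$, so that $\|f-g\|_1\le 2H$ and $H^2\le K\le\chi^2$. Also,

$$B(\epsilon,f)=\Big\{g:\ K(f,g)\le\epsilon^2,\ \int f\log^2(f/g)\le\epsilon^2\Big\}.$$

The norm $\|\cdot\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder constants of those of highest order. Estimators are Borel and may be randomized. The symbol $\lesssim$ hides constants that depend only on the fixed quantities in the assumptions, and $\asymp$ means $\lesssim$ in both directions.

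## 2 Main results

### 2.1 Minimax theorem

Throughout, the covariate law $Q$ has an unknown density with

$$q_0\le q\le 1/q_0 \tag{2}$$

for a fixed $q_0\in(0,1]$. We normalize (1) so that $\nu$ is a probability measure, $w\ge0$ is jointly measurable and $\int w(x,\theta)\,dx=1$ for all $\theta$. For $\alpha>0$ and $L>1$, the smoothness condition is

$$\sup_\theta\|w(\cdot,\theta)\|_{C^\alpha}\le L. \tag{3}$$

Let $\|\cdot\|$ be a seminorm under which $\mathbb M$ is separable. We assume that $\|G\|\le1$ for all probability measures $G$, and that $\|G_1-G_0\|>0$ for some pair of them. The main case is $\|S\|=\|k_S\|_1$. Define

$$r(m)=\inf_{\hat G}\sup_G E\|\hat G-G\|,\qquad R_n=\inf_{\hat G}\sup E\sup_x\|\hat G_x-G_x\| .$$

In $r(m)$ the data are $m$ iid observations from $k_G$, and $G$ ranges over all probability measures on $\Theta$. In $R_n$ the data are $(Y,X)_{1:n}$, and the outer supremum is over all models satisfying (1)–(3). In the main case $R_n$ is the minimax risk for $\|\cdot\|_{1,\infty}$, up to the factor two needed to project an arbitrary estimator onto the mixtures.

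**Theorem 2.1.** *Put $\kappa=\alpha/(2\alpha+d)$ and $\tau_n=(\log n/n)^\kappa$.*

*(i) $R_n\gtrsim\max\{r(n),\tau_n\}$.*

*(ii) Suppose that $r(m)\lesssim m^{-\gamma}$ for some $\gamma\in(0,1/2]$. Then, for a constant $C$,*

$$R_n\asymp\tau_n\quad\text{if }\gamma>\kappa,\qquad\qquad R_n\lesssim n^{-\gamma}e^{C\sqrt{\log n}}\quad\text{if }\gamma\le\kappa .$$

*(iii) Let $\|S\|=\|k_S\|_1$. Suppose that the class of mixture densities has $L_1$ metric entropy $\lesssim\epsilon^{2-1/\gamma}$ for some $\gamma\in(0,\kappa)$. Then $R_n\lesssim n^{-\gamma}$.*

*In particular, if $r(m)=m^{-\gamma+o(1)}$ with $\gamma>0$, then $R_n=n^{-\min\{\gamma,\kappa\}+o(1)}$.*

### 2.2 Prior specification

We now take $\alpha\le1$ and replace (3) by

$$|\log w(x,\theta)-\log w(x',\theta)|\le L|x-x'|^\alpha\quad\text{for all }x,x',\theta. \tag{4}$$

This implies (3) with a larger constant.

Let $\tilde\Pi$ be a prior on densities of $Y$, and let $g_*$ be a fixed positive density. Halve $[0,1]^d$ repeatedly, cycling through the coordinates, down to depth $D=\lfloor\log_2n\rfloor$. A cell $C$ at level $l<D$ is called a node, and its children are $C'$ and $C''$. For $n\ge3$, draw $p\sim\tilde\Pi$ and, for every node, the following variables, all independently:

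- $a_C$ from the standard logistic law;
- $g_C^+$ and $g_C^-$ from $\tilde\Pi$;
- $t_C$, equal to $0$ with probability $1-n^{-7}$ and otherwise uniform on $(0,b_l)$, where $b_l=(l+1)^{-2}\log\log n$.

Define

$$s_C=\frac{g_C^+-g_C^-}{g_C^++g_C^-+g_*/n},\qquad \operatorname{logit}\eta_C=a_C+\lambda(t_C,s_C),\qquad \lambda(t,s)=\log\frac{1+s\tanh t}{1-s\tanh t}.$$

In the model, $Y\sim p$. Given $Y=y$, the covariate descends the tree, moving from $C$ to $C'$ with probability $\eta_C(y)$, and is uniform on its final cell. The implied conditional density is

$$f(y|x)\propto p(y)\prod_{l<D}\eta_l(y), \tag{5}$$

where $\eta_l$ is $\eta_C$ or $1-\eta_C$, according to the step taken by $x$ at level $l$. Call this prior $\Pi_n$. It does not involve $\alpha$, $L$ or $q$.

We assume the following for some $\gamma\in(0,1/2]$ and $A\ge1$.

**(b1)** For all $\epsilon\in(0,1]$ and all probability measures $G\le2e^{Ld}\nu$,
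$$\tilde\Pi(B(\epsilon,k_G))\ge\exp\{-A\epsilon^{2-1/\gamma}\log^A(e/\epsilon)\}.$$

**(b2)** For all large $n$ and $1\le u\le n$, some set of $\tilde\Pi$-probability at least $1-e^{-u}$ is covered by $\exp(Au\log^An)$ Hellinger balls of radius $n^{-2}$.

**(b3)** The true marginal density $p_0$ of $Y$ satisfies $p_0\le Ag_*$.

Conditions (b1) and (b2) are the usual kind of conditions under which $\tilde\Pi$ achieves the rate $m^{-\gamma}$, up to logarithms, without covariates.

**Theorem 2.2.** *Assume (1), (2), (4) with $\alpha\in(0,1]$, and (b1)–(b3). Put $\epsilon_n=(\log n)^{A+5}\,n^{-\min\{\gamma,\kappa\}}$. Then*

$$\Pi_n\Big\{\sup_xH\big(f(\cdot|x),f_0(\cdot|x)\big)>\epsilon_n\ \Big|\ (Y,X)_{1:n}\Big\}\to0$$

*in probability. Hence the posterior also contracts at rate $\epsilon_n$ in $\|\cdot\|_{1,\infty}$.*

The models used to prove Theorem 2.1(i) satisfy (4). The rate is therefore minimax up to logarithms whenever $r(m)\gtrsim m^{-\gamma}$ in $L_1$.

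### 2.3 Convergence rates

Let $\Theta=[-1,1]$ and consider location kernels. For the normal kernel the $L_1$ entropy is $O(\log^2(1/\epsilon))$ (Ghosal and van der Vaart, 2001), so $r(m)=m^{-1/2+o(1)}$. Thus $R_n\asymp\tau_n$ for all $\alpha$ and $d$. An infinite normal mixture has exactly the supremum norm rate of a single regression function.

For the Laplace kernel $e^{-|y-\theta|}/2$, a mixture $p$ satisfies $p-p''=G$, so $p'$ has bounded variation. The $L_1$ entropy is $O(\epsilon^{-1/2})$ (Birman and Solomjak, 1967), and $r(m)\asymp m^{-2/5}$. In the Wasserstein distance $W_1$ between mixing measures, $r(m)\asymp m^{-1/5}$; see Dedecker et al. (2015). Both lower bounds follow from Assouad's lemma, with bumps in $p$ of width $m^{-1/5}$ and height of order $m^{-2/5}$. In $L_1$ we obtain $R_n\asymp\tau_n$ for $\alpha<2d$ and $R_n\asymp n^{-2/5}$ for $\alpha>2d$. In $W_1$, up to $3\alpha$ covariates leave the deconvolution exponent unchanged.

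For $\alpha=d=1$ the results are as follows. The last column comes from Proposition 4.1.

| Kernel and loss | $r(m)$ | $R_n$ | Lower bound for independent cells |
|---|---|---|---|
| Normal, $L_1$ | $m^{-1/2+o(1)}$ | $(\log n/n)^{1/3}$ | $n^{-1/3}$ |
| Laplace, $L_1$ | $m^{-2/5}$ | $(\log n/n)^{1/3}$ | $n^{-2/7}$ |
| Laplace, $W_1$ | $m^{-1/5}$ | $n^{-1/5+o(1)}$ | $n^{-1/6}$ |

**Proposition 2.1.** *Let $\tilde\Pi$ be a Dirichlet process mixture of the kernel $k$, whose base measure has a density bounded away from zero on $[-1,1]$. Let $g_*$ be the Cauchy density. Then (b1)–(b3) hold with $\gamma=1/2$ for the normal kernel and with $\gamma=2/5$ for the Laplace kernel.*

The proof is in the Appendix. In the first two rows of the table, the posterior therefore contracts under (4) at rate $n^{-1/3}$ up to logarithms.

## 3 Proofs

### 3.1 Estimation with noisy weights

Fix a bounded measurable function $z$ on $[0,1]^d$ and a number $\sigma\ge1$. Let $\mathcal P$ be the set of laws $P$ of $(\theta,X,Y)$ under which $X$ has a Lebesgue density, $Y$ has density $k(\cdot|\theta)$ given $(\theta,X)$, and

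$$|E[z(X)|\theta]|\le1,\qquad E[z(X)^2|\theta]\le\sigma^2. \tag{6}$$

Put $S_P(F)=E_P[z(X)1_F(\theta)]$ for measurable $F\subseteq\Theta$. Integrated over $\{\theta\in F\}$, the constraints (6) are linear in $P$, so $\mathcal P$ is convex. The map $P\mapsto S_P$ is affine. Since $\|S\|\le|S|(\Theta)$ on $\mathbb M$, we have $\|S_P\|\le1$. We observe only $W=(X,Y)$, whose law is denoted $P^W$.

**Proposition 3.1.** *Suppose that $r(m)\le A_0m^{-\gamma}$ for all $m$, with $\gamma\in(0,1/2]$. Given $n$ observations, put $M=n/\sigma^2$. There is an estimator $\hat S$ with*

$$\sup_{P\in\mathcal P}E_P\|\hat S-S_P\|\le\varphi(M):=CM^{-\gamma}e^{C\sqrt{\log(2+M)}},$$

*where $C$ depends only on $A_0$ and $\gamma$.*

*Proof.* For bounded $M$ take $\hat S=0$. We may thus assume that $M$ is large.

*Step 1: an experiment with little noise.* Given $P\in\mathcal P$, draw a sign $\xi$ with $E[\xi|\theta]=E[z(X)|\theta]/2$, independently of $(X,Y)$ given $\theta$. Let $P^*$ be the law of $(Y,\xi)$. Let $\pi_\pm=P(\xi=\pm1)$, and let $G_\pm$ be the law of $\theta$ given $\xi=\pm1$. Then

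$$S_P=2(\pi_+G_+-\pi_-G_-),$$

and $Y$ has density $k_{G_\pm}$ given $\xi=\pm1$.

From $m$ draws of $P^*$, estimate $\pi_\pm$ by the proportions $m_\pm/m$. Estimate $G_\pm$ from the corresponding responses, with risk at most $2A_0m_\pm^{-\gamma}$. An empty group contributes zero. Since $m_\pm^{1-\gamma}/m\le m^{-\gamma}$, the plug-in estimator $T$ satisfies

$$\sup_{P\in\mathcal P}E\|T-S_P\|\le\rho:=8A_0m^{-\gamma}+2m^{-1/2}. \tag{7}$$

We also have

$$K(P_1^*,P_2^*)\le2\sigma^2K(P_1^W,P_2^W),\qquad P_1,P_2\in\mathcal P. \tag{8}$$

To see this, let $e_i(y)=E_i[z(X)|Y=y]$. As $X$ and $Y$ are independent given $\theta$, (6) gives $|e_i|\le1$ and $E_i[z(X)^2|Y]\le\sigma^2$. It also follows that $E_i[\xi|Y]=e_i(Y)/2$. Let $H_y$ and $K_y$ be the Hellinger distance and the divergence between the two laws of $X$ given $Y=y$. By Cauchy–Schwarz, $|e_1-e_2|\le2\sigma H_y$. The conditional probabilities of $\xi=1$ lie in $[1/4,3/4]$, so the $\chi^2$ divergence between the conditional laws of $\xi$ is at most $(e_1-e_2)^2/3\le2\sigma^2K_y$. The $Y$-marginals of $P_i^*$ and $P_i^W$ agree, and the chain rule gives (8).

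*Step 2: advice.* Let $\mathbf P$ be drawn from a finitely supported prior on $\mathcal P$, and put $S=S_{\mathbf P}$. Given $\mathbf P$, let $W_1,\dots,W_n$ be iid from $\mathbf P^W$. We will supply the statistician with extra information and then withdraw it in stages.

Call a random element $U$ *advice at time $t$* if $(U,W_{1:t})$ and $W_{t+1:n}$ are independent given $\mathbf P$. It is then also advice at later times. Define its information and its error by

$$\mathcal I(U,t)=I(U;\mathbf P\mid W_{1:t}),\qquad \mathcal E(U,t)=\inf_aE\|S-a(U,W_{1:t})\|,$$

where $I$ is mutual information. Put $P_{U,t}=E[\mathbf P|U,W_{1:t}]$ and $P_t=E[\mathbf P|W_{1:t}]$. Both lie in $\mathcal P$ by convexity. Their $W$-marginals are the corresponding conditional laws of $W_{t+1}$. Expanding $I(U;\mathbf P,W_{t+1}|W_{1:t})$ in two ways gives

$$\mathcal I(U,t)-\mathcal I(U,t+1)=I(U;W_{t+1}\mid W_{1:t})=E\,K(P_{U,t}^W,P_t^W). \tag{9}$$

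This use of the chain rule for predictive laws is as in Yang and Barron (1999). Both $\mathcal I$ and $\mathcal E$ are nonincreasing in $t$. Since $S_{P_{U,t}}=E[S|U,W_{1:t}]$, the triangle and Jensen inequalities give

$$E\|S-S_{P_{U,t}}\|\le2\,\mathcal E(U,t). \tag{10}$$

*Step 3: reducing the advice.* Let $U$ be advice at time $t$, and let $t+\ell\le n$. By (9), there is a deterministic $u\in\{t,\dots,t+\ell-1\}$ with

$$E\,K(P_{U,u}^W,P_u^W)\le\mathcal I(U,t)/\ell .$$

Given $(U,W_{1:u})$, use fresh randomness to draw a sample $V$ of size $m$ from $P^*_{U,u}$. Then $V$ is advice at time $u$. Mutual information is at most the average divergence from any reference law. Hence data processing and (8) give

$$\mathcal I(V,u)\le I(V;U\mid W_{1:u})\le m\,E\,K(P_{U,u}^*,P_u^*)\le\frac{2\sigma^2m}{\ell}\,\mathcal I(U,t).$$

Because $P_{U,u}\in\mathcal P$, (7) applies conditionally and gives $E\|T(V)-S_{P_{U,u}}\|\le\rho$. With (10) we obtain

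$$\mathcal I(V,t+\ell)\le\frac{2\sigma^2m}{\ell}\,\mathcal I(U,t),\qquad \mathcal E(V,t+\ell)\le2\,\mathcal E(U,t)+\rho. \tag{11}$$

*Step 4: removing the advice.* Take

$$J=\big\lceil\sqrt{2\log_2M}\,\big\rceil,\qquad m=\Big\lfloor\frac{M}{J2^{J+2}}\Big\rfloor,\qquad \ell=\lceil2^{J+1}\sigma^2m\rceil .$$

Then $m\ge1$ and $m+J\ell\le n$.

As initial advice at time $m$, draw signs $\xi_1,\dots,\xi_m$ independently from their $\mathbf P^*$-conditional laws given $Y_1,\dots,Y_m$. The information is at most $m\log2$. The error is at most $\rho$, since the pairs $(Y_i,\xi_i)$ are iid from $\mathbf P^*$. Applying (11) $J$ times produces advice $V$ with

$$\mathcal I(V,n)\le m2^{-J^2}\le1/m,\qquad \mathcal E(V,n)\le2^{J+1}\rho .$$

By (10), the estimator $a(V,W_{1:n})=E[S|V,W_{1:n}]$ has risk at most $2^{J+2}\rho$. Its loss never exceeds $2$.

Replace $V$ by a fresh draw from its conditional law given $W_{1:n}$. By Pinsker's inequality, this changes the law of $(\mathbf P,W_{1:n},V)$ by at most $m^{-1/2}$ in total variation. Averaging over the fresh draw gives an estimator based on $W_{1:n}$ alone, of seminorm at most one, with Bayes risk at most

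$$2^{J+2}\rho+2m^{-1/2}\le CM^{-\gamma}e^{C\sqrt{\log M}} .$$

The bound is the same for all finitely supported priors. Lemma A.1 turns it into a minimax bound. □

### 3.2 Proof of Theorem 2.1

*Lower bounds.* If $w\equiv1$, the covariates are independent of the responses. Hence $R_n\ge r(n)$.

Next choose $G_0,G_1$ with $\|G_1-G_0\|>0$. Let $\psi\neq0$ be smooth, with compact support in $(0,1)^d$ and integral zero. Split $[0,1]^d$ into cubes $x_j+[0,h]^d$, and put

$$G_x^{(j)}=\tfrac12(G_0+G_1)+u_j(x)(G_1-G_0),\qquad u_j(x)=ch^\alpha\psi\Big(\frac{x-x_j}h\Big). \tag{12}$$

With $\nu=(G_0+G_1)/2$ we have $|d(G_1-G_0)/d\nu|\le2$. So for small $c$ these models satisfy (3), and also (4) when $\alpha\le1$. They are separated in the loss by a multiple of $h^\alpha$. The divergence of the $n$-sample law of model $j$ from that of the model $G_x\equiv\nu$ is at most $4n\int u_j^2\,dQ\lesssim c^2nh^{2\alpha+d}$. Take $1/h=\lceil(n/\log n)^{1/(2\alpha+d)}\rceil$ and $c$ small. Fano's inequality for these $h^{-d}$ models gives $R_n\gtrsim\tau_n$. This proves (i).

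*Decomposition into scales.* Put $h_l=2^{-l}$, and let $l_*$ be the largest $l$ with $nh_l^{2\alpha+d}\ge\log n$. Then $h_{l_*}^\alpha\asymp\tau_n$.

For a dyadic cube $C$ of side $h_l$, let $\phi_C$ be the vector of monomials of degree at most $\lceil\alpha\rceil-1$ in the coordinates that rescale $C$ to the unit cube. Set $\phi_C=0$ outside $C$. By (2), the eigenvalues of $\Gamma_C=h_l^{-d}\int\phi_C\phi_C^\top dQ$ are bounded away from zero and infinity.

Let $\hat\Gamma_C$ be the empirical version computed from the first half of the sample. We round its entries to multiples of $1/n$, so that the constructions below involve only finitely many cases. By Bernstein's inequality, with probability $1-O(1/n)$,

$$|\hat\Gamma_C-\Gamma_C|\lesssim\sqrt{\log n/(nh_{l_*}^d)}\le h_{l_*}^\alpha$$

for all cubes with $l\le l_*$. We condition on a first half for which this holds.

Fix $x_0$, let $C$ be the cube of side $h_l$ that contains it, and put

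$$\Psi_l(x)=h_l^{-d}\phi_C(x_0)^\top\hat\Gamma_C^{-1}\phi_C(x),\qquad\Psi_{-1}=0 .$$

Then $|\Psi_l|\lesssim h_l^{-d}1_C$. On $C$, the Taylor polynomial of $w(\cdot,\theta)$ at $x_0$ equals $\beta^\top\phi_C$ with $|\beta|\lesssim1$, and the remainder is $O(h_l^\alpha)$. Moreover,

$$\int\Psi_l\,\beta^\top\phi_C\,dQ=\phi_C(x_0)^\top\hat\Gamma_C^{-1}\Gamma_C\beta=w(x_0,\theta)+O(h_{l_*}^\alpha).$$

Therefore

$$\sup_\theta\Big|\int\Psi_l(x)w(x,\theta)\,Q(dx)-w(x_0,\theta)\Big|\lesssim h_l^\alpha. \tag{13}$$

Let $z_l=c\,h_l^{-\alpha}(\Psi_l-\Psi_{l-1})$. Given $\theta$, the density of $X$ is $w(\cdot,\theta)q/\int w(\cdot,\theta)\,dQ$, and the denominator is at least $q_0$. By (13), for a small constant $c$, the function $z_l$ satisfies (6) with $\sigma_l^2\asymp h_l^{-2\alpha-d}$. Its target is $S_l=\int z_l(x)G_x\,Q(dx)$. Telescoping and (13) give

$$\Big\|G_{x_0}-c^{-1}\sum_{l=0}^{l_*}h_l^\alpha S_l\Big\|\lesssim\tau_n. \tag{14}$$

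It suffices to estimate $G_{x_0}$ on a grid of mesh $1/n$, because $\|G_x-G_{x_0}\|\lesssim|x-x_0|^{\min(\alpha,1)}$.

*Proof of (ii).* Split the second half of the sample into $N=\lceil C_1\log n\rceil$ blocks of equal size, discarding the remainder. Apply Proposition 3.1 with $z_l$ to each block. The relevant value of $M$ is

$$M_l\asymp nh_l^{2\alpha+d}/\log n\asymp2^{(l_*-l)(2\alpha+d)} .$$

We combine the blocks by the usual median device (see Hsu and Sabato, 2016). Each block estimate is within $4\varphi(M_l)$ of $S_l$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-N/8}$. Let $\hat S_l$ be the block estimate that is the centre of the smallest ball containing more than half of the block estimates. Outside the exceptional event, $\|\hat S_l-S_l\|\le12\varphi(M_l)$.

For large $C_1$ this holds for all $l$ and all grid points with probability $1-O(1/n)$. Substitute $\hat S_l$ in (14). Uniformly in $x$, the resulting error is at most a constant times

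$$\tau_n+\sum_{l=0}^{l_*}h_l^\alpha\varphi(M_l)\lesssim\tau_n\sum_{j=0}^{l_*}2^{j(2\alpha+d)(\kappa-\gamma)}e^{C\sqrt j}.$$

If $\gamma>\kappa$, the sum is bounded. If $\gamma\le\kappa$, the right side is $\lesssim n^{-\gamma}e^{C'\sqrt{\log n}}$.

Finally, replace each estimate by a probability measure that is nearest to it within $1/n$. This at most doubles the error, up to $1/n$, and bounds the loss by $2$ on the exceptional events. Together with (i), this proves (ii).

*Proof of (iii).* Here we estimate $k_{S_l}$ by the minimum distance method of Yatracos (1985), using the whole second half of the sample. Put $M=n/\sigma_l^2\gtrsim\log n$ and $\epsilon=M^{-\gamma}$.

Since $|S_l|(\Theta)\le1$, the function $k_{S_l}$ has the form $\beta k_G-\beta'k_{G'}$ with $\beta,\beta'\in[0,1]$. Such functions have an $\epsilon$-net $\{u_i\}$ with log-cardinality $\lesssim M^{1-2\gamma}$.

For $v_{ij}=\operatorname{sign}(u_i-u_j)$, the variable $z_l(X)v_{ij}(Y)$ has mean $\int v_{ij}k_{S_l}$ and variance at most $\sigma_l^2$. It is bounded by a multiple of $\sigma_l^2$. By Bernstein's inequality, with probability $1-O(1/n)$, the sample means have errors at most

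$$e\lesssim M^{-\gamma}+\sqrt{\log n/M},$$

simultaneously over $i$, $j$, $l$ and the grid.

Choose the net point $\hat u$ for which the integrals $\int v_{ij}\hat u$ are closest to the sample means in maximum norm. Let $u$ be a net point within $\epsilon$ of $k_{S_l}$. Testing against $\operatorname{sign}(\hat u-u)$ gives $\|\hat u-u\|_1\le2(\epsilon+e)$. The total error in (14) is thus at most a constant times

$$\tau_n+\sum_{l\le l_*}h_l^\alpha(nh_l^{2\alpha+d})^{-\gamma}+\sum_{l\le l_*}\sqrt{\frac{\log n}{nh_l^d}}\ \lesssim\ n^{-\gamma},$$

because $\gamma<\kappa$. We conclude by projection as before.

The last assertion of the theorem follows from (i) and from (ii) applied with exponents smaller than $\gamma$. □

### 3.3 Proof of Theorem 2.2

We first record a standard bound, following Ghosal et al. (2000).

**Lemma 3.1.** *Consider $n$ iid observations from a density $\pi_0$, and a prior $\Pi$ on densities $\pi$. Let $D_n$ be the prior mean of the likelihood ratio with respect to $\pi_0$.*

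*(a) For every set $B$, with probability at least $1-n^{-3}$,*
$$D_n\ge n^{-3}\,\Pi(B)\exp\Big\{-n\sup_{\pi\in B}\chi^2(\pi_0,\pi)\Big\}.$$

*(b) Let $v\ge u\ge1$ and $P(D_n<e^{-u})\le\zeta$. Suppose that a set of prior probability at least $1-e^{-2u}$ is covered by $e^v$ Hellinger balls of radius $\sqrt{v/n}$. Then, for a universal $C_0$, the expected posterior probability of $\{H(\pi,\pi_0)>C_0\sqrt{v/n}\}$ is at most $\zeta+3e^{-u}$.*

*Proof.* By Jensen's inequality, $E[\Pi(B)/D_n]\le\sup_B(1+\chi^2)^n$. Markov's inequality gives (a).

For (b), take $C_0$ large. Each covering ball that meets the stated set can be tested against $\pi_0$ with both errors at most $e^{-2v}$, by the Le Cam–Birgé test. The maximum of these tests has level at most $e^{-v}$. When it accepts, the expected posterior numerator is at most $e^{-2v}+e^{-2u}$. Dividing by $e^{-u}$ gives the result. □

We use two elementary inequalities. For nonzero vectors in a normed space,

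$$\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|\le\frac{2|v-v'|}{|v'|}. \tag{15}$$

Consequently the function $F(v)=(v_1^2-v_2^2)/|v|^2$ on $\mathbb R^3\setminus\{0\}$ satisfies

$$|F(v)-F(v')|\le4|v-v'|/|v'|. \tag{16}$$

Note that $s_C=F(\sqrt{g_C^+},\sqrt{g_C^-},\sqrt{g_*/n})$. For $|s|\le1$ and $t\ge0$, direct calculation gives

$$|\lambda|\le2t,\qquad|\partial_t\lambda|\le2,\qquad|\partial_s\lambda|\le\sinh2t. \tag{17}$$

*Step 1: factorization.* The likelihood has one factor for $p$ and one for each node. These parameters are therefore independent under the posterior.

Let $G_C$ be the $Q$-average of $G_x$ over $C$, and put $f_C=k_{G_C}$. For a node $C$, record only $Y$ and whether $X$ lies in $C'$, in $C''$ or outside $C$. The node posterior is the posterior from $n$ iid such records, in the model whose density $\pi_\eta$ has the three components

$$Q(C)f_C\,\eta,\qquad Q(C)f_C(1-\eta),\qquad p_0-Q(C)f_C .$$

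The true law corresponds to $\eta_C^0=Q(C')f_{C'}/(Q(C)f_C)$. Write $d_C=H(\pi_{\eta_C},\pi_{\eta^0_C})$.

If two Bernoulli laws have logits differing by $\Delta$, their $\chi^2$ divergence is at most $(\cosh\Delta-1)/2$. Their squared Hellinger distance is at most $\Delta^2/8$.

*Step 2: representing the truth.* Let $C$ be at level $l$. By (4), the $\nu$-densities $w'$ and $w''$ of $G_{C'}$ and $G_{C''}$ satisfy $|\log(w'/w'')|\le2t_0$, where $t_0=c_12^{-l\alpha/d}$ for a constant $c_1$. With $\delta=\tanh t_0$, this says $|w'-w''|\le\delta(w'+w'')$. Hence

$$G^\pm=\frac{G_{C'}+G_{C''}}2\pm\frac{G_{C'}-G_{C''}}{2\delta}$$

are probability measures, and $G^\pm\le G_{C'}+G_{C''}\le2e^{Ld}\nu$.

Put $g_0^\pm=k_{G^\pm}$ and $s_0=(g_0^+-g_0^-)/(g_0^++g_0^-)$. On $\{f_C>0\}$,

$$\operatorname{logit}\eta_C^0=a_0+\lambda(t_0,s_0),\qquad a_0=\log\frac{Q(C')}{Q(C'')} .$$

By (2), $a_0$ is bounded. For large $n$ we have $t_0+1/n\le b_l$ at every level $l<D$.

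Put $M_l=n2^{-l(1+2\alpha/d)}$, and now let $l_*$ be the largest $l$ with $M_l\ge1$. Then $l_*<D$ for large $n$, and $2^{-l_*\alpha/d}\asymp n^{-\kappa}$.

*Step 3: nodes with $l\le l_*$.* Put $\epsilon=M_l^{-\gamma}$ and

$$B=\{|a_C-a_0|\le1/n,\ \ |t_C-t_0|\le1/n,\ \ H(g_C^\pm,g_0^\pm)\le\epsilon\}.$$

Since $f_C\le g_0^++g_0^-$, (16) gives $\int(s_C-s_0)^2f_C\lesssim\epsilon^2+1/n$ on $B$. By (17), the logit difference is bounded on $B$ and is $\lesssim1/n+t_0|s_C-s_0|$. Thus

$$n\chi^2(\pi_{\eta^0_C},\pi_{\eta_C})\lesssim1+M_l\epsilon^2\lesssim M_l^{1-2\gamma}\quad\text{on }B.$$

By (b1), $-\log\Pi_n(B)\lesssim M_l^{1-2\gamma}\log^An$. Lemma 3.1(a) then gives $D_n\ge e^{-u}$ with probability at least $1-n^{-3}$. Here $u=C_2M_l^{1-2\gamma}\log^An$, with $C_2\ge3$ large, and $2u+2\le n$ for large $n$.

Restrict $a_C$ to $|a_C|\le2u+3$, and restrict $g_C^\pm$ to the set given by (b2) for $2u+2$. This removes prior probability at most $e^{-2u}$. Discretize $a_C$ and $t_C$ with mesh $1/n$, and replace $g_C^\pm$ by the centres in (b2).

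By (16) and (b3), the replacement changes $s_C$ by $O(n^{-3/2})$ in $L_2(p_0)$. By (17) and $\sinh2t_C\le\log^2n$, the logit changes by $O(1/n)$ in $L_2(p_0)$. As $Q(C)f_C\le p_0$, the density $\pi_\eta$ moves by $O(1/n)$ in Hellinger distance.

Lemma 3.1(b) therefore applies with $v\asymp u\log^An$. Outside a set of expected posterior probability $O(n^{-3})$,

$$2^{l/2}d_C\lesssim(\log n)^A\,2^{-l\alpha/d}M_l^{-\gamma}\lesssim(\log n)^A\,n^{-\min\{\gamma,\kappa\}}. \tag{18}$$

The last step holds because the middle expression is geometric in $l$, and so is largest at $l=0$ or $l=l_*$.

For $p$, use (b1) with $\epsilon^2=n^{-2\gamma}\log n$. Lemma 8.1 of Ghosal et al. (2000) gives $D_n\ge e^{-2n\epsilon^2}\tilde\Pi(B(\epsilon,p_0))$ with probability at least $1-1/(n\epsilon^2)$. By (b2) and Lemma 3.1(b), with expected posterior probability tending to one,

$$H(p,p_0)\lesssim(\log n)^An^{-\gamma}. \tag{19}$$

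*Step 4: nodes with $l>l_*$.* Take $B=\{t_C=0,\ |a_C-a_0|\le1/n\}$. Then $\Pi_n(B)\gtrsim1/n$, and $n\chi^2\lesssim1+M_l\lesssim1$ on $B$. Hence $D_n\gtrsim n^{-4}$ with probability at least $1-n^{-3}$. The posterior numerator of $\{t_C>0\}$ has expectation at most $n^{-7}$. So this event has expected posterior probability $O(n^{-3})$.

There are fewer than $n$ nodes. We may thus assume that (18) holds at all nodes with $l\le l_*$, that (19) holds, and that $t_C=0$ at all deeper nodes.

*Step 5: adding the errors.* For a positive bounded function $\eta$, write $T_\eta g=\eta g/\int\eta g$. By (15),

$$H(T_\eta g,T_\eta g')\le2\sqrt{\sup\eta/\inf\eta}\ H(g,g'). \tag{20}$$

Fix $x$, with cells $C_0\supset C_1\supset\cdots$. The factors in (5) with $l>l_*$ are constant in $y$, so $f(\cdot|x)=T_{\eta_0\cdots\eta_{l_*}}p$. By (17), $\sup\eta_l/\inf\eta_l\le e^{4b_l}$. For any product of distinct factors this ratio is therefore at most $(\log n)^7$.

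The true densities satisfy $f_{C_0}=p_0$, and $f_{C_{l+1}}$ is obtained by tilting $f_{C_l}$ with the true step probability. So (15) gives

$$H(T_{\eta_l}f_{C_l},f_{C_{l+1}})\le2d_{C_l}/\sqrt{Q(C_{l+1})}\lesssim2^{l/2}d_{C_l}.$$

Apply the triangle inequality along the sequence $T_{\eta_l\cdots\eta_{l_*}}f_{C_l}$, $l=0,\dots,l_*+1$. For each term use (20) once, with the whole remaining product. This yields

$$H\big(f(\cdot|x),f_{C_{l_*+1}}\big)\lesssim(\log n)^{7/2}\Big\{H(p,p_0)+\sum_{l\le l_*}2^{l/2}d_{C_l}\Big\}\lesssim(\log n)^{A+9/2}n^{-\min\{\gamma,\kappa\}} .$$

Finally, (4) gives $H(f_{C_{l_*+1}},f_0(\cdot|x))\lesssim n^{-\kappa}$. Both bounds are uniform in $x$ and are $o(\epsilon_n)$. □

## 4 Discussion

### 4.1 The condition on the weights

When $Q$ is uniform, $w(\cdot,\theta)$ is the density of the covariate among the individuals in latent class $\theta$. Condition (3) asks that these densities be uniformly smooth. It does not restrict the number, the sizes or the separation of the classes.

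For example, take weights proportional to $\pi_je^{v_j(x)}$, $j\ge1$, with $\sum_j\pi_j=1$ and $\sup_j\|v_j\|_{C^\alpha}<\infty$. After division by $\pi_j$, the normalized weights are bounded below and bounded in $C^\alpha$. So (3) holds for some $L$, as does (4) when $\alpha\le1$. For $\alpha=d=1$, (4) is condition (24) of De Blasi and Walker (2016), up to the constant.

### 4.2 Independent cells

**Proposition 4.1.** *Let $Q$ be uniform, and suppose that $r(m)\gtrsim m^{-\gamma}$. Partition $[0,1]^d$ into congruent cubes of any deterministic side $h=h_n$. Consider a randomized estimator that is constant on each cube and uses there only the observations in that cube. Its maximal risk under (3) is $\gtrsim n^{-1/(1/\gamma+d/\alpha)}$.*

*Proof.* A model (12) varies by a multiple of $h^\alpha$ within one cube. So the risk is $\gtrsim h^\alpha$.

Now let $G_x\equiv G$. By Markov's inequality, a given cube contains at most $m=\lceil2nh^d\rceil$ observations with probability at least $1/2$. Conditionally on this event, the data in the cube can be simulated from $m$ draws of $k_G$. Hence the maximal risk is at least $r(m)/2$. Minimizing $h^\alpha+(1+nh^d)^{-\gamma}$ over $h$ gives the claim. □

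A posterior draw under a prior with independent cells is such an estimator. For $\gamma<1/2$, the exponent in Proposition 4.1 is strictly smaller than $\min\{\gamma,\kappa\}$. Within these mixture classes, sharing information between the cells of a grid is therefore necessary for the optimal rate, however large the sample.

### 4.3 Limitations

The estimator in Theorem 2.1(ii) comes from a minimax theorem and is not explicit. Those in Theorem 2.1(iii) and Theorem 2.2 are explicit, but we do not study their computation. When $\gamma\le\kappa$, we do not know the best factor that can replace $e^{C\sqrt{\log n}}$ in general. The prior of Section 2.2 depends on $n$, is analysed only for $\alpha\le1$, and has draws that need not be mixtures of $k$. Finally, our results concern the mixture classes (1). They do not determine the minimax rate under the weaker Kullback–Leibler continuity condition (5) of De Blasi and Walker (2016).

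## Appendix

**Lemma A.1.** *In the setting of Section 3.1, suppose that every finitely supported prior admits a nonrandomized estimator of seminorm at most one with Bayes risk at most $b$. Then the minimax risk over $\mathcal P$ is at most $2b$.*

*Proof.* By separability and the Hahn–Banach theorem, there are linear functionals $\Lambda_j$, $j\ge1$, with $\|S\|=\sup_j|\Lambda_j(S)|$. The laws of $W_{1:n}$ have a common $\sigma$-finite dominating measure. Let $\mathcal D$ be the set of sequences $\phi=(\phi_j)$ in the unit ball of the corresponding space $L_\infty$. It is convex, and compact in the product of the weak-star topologies. Put

$$R(\phi,P)=E_P\sup_j|\phi_j-\Lambda_j(S_P)| .$$

This is a supremum of continuous affine functions of $\phi$, obtained by choosing an index and a sign on each set of a finite measurable partition. It is therefore convex and lower semicontinuous.

The minimax theorem of Fan (1953) allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set, and affine in its other argument. Apply it to the average of $R$ under finitely supported priors. We obtain $\phi\in\mathcal D$ with $\sup_PR(\phi,P)\le b$.

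From a dense sequence in $\mathbb M$, let $\hat S$ be the first element that minimizes $\sup_j|\phi_j-\Lambda_j(\hat S)|$ to within $\epsilon$. By the triangle inequality its risk is at most $2b+\epsilon$. □

**Proof of Proposition 2.1.** Condition (b3) is immediate.

For (b2), use the stick-breaking representation. The number of sticks needed to leave mass below $n^{-5}$ is one plus a Poisson variable with mean $O(\log n)$. With probability at least $1-e^{-u}$ it is $\lesssim u+\log n$. Both kernels are Lipschitz in $\theta$ in $L_1$. Rounding the retained atoms and weights on a grid of polynomially small mesh therefore gives an $L_1$ net of radius $n^{-4}$, with log-cardinality $\lesssim(u+\log n)\log n$. Since $H^2\le\|\cdot\|_1$, (b2) follows.

For the normal kernel, (b1) is the estimate $\tilde\Pi(B(\epsilon,k_G))\ge\exp\{-C\log^2(e/\epsilon)\}$ for mixing measures on a fixed compact interval. See Ghosal and van der Vaart (2001, Section 5).

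For the Laplace kernel, all mixtures lie within constant factors of $k(\cdot|0)$. It is thus enough to approximate $k_G$ with uniform relative error a small multiple of $\epsilon$, and we may take $\epsilon$ small.

Split $[-1,1]$ into $O(N)$ pieces, each either a point or an interval whose length and $G$-mass are both at most $1/N$. Move the mass of each piece to its mean. Fix $y$. An interval whose closure avoids $y$ contributes a relative error $\lesssim N^{-2}$ times its mass, by Taylor's formula. At most two other intervals remain, and each contributes $O(N^{-2})$ by the Lipschitz property of the kernel. So $N\asymp\epsilon^{-1/2}$ atoms suffice.

Next partition $[-1,1]$ into equal intervals of length of order $c\epsilon$. Let $U_j$ be the $O(N)$ intervals that contain atoms, and let $p_j$ be their masses. If $\sum_j|G'(U_j)-p_j|\le c\epsilon$, then $k_{G'}$ is within relative error $O(c\epsilon)$ of the discrete mixture. The Dirichlet parameters of the sets $U_j$ and of the complement of their union lie between a multiple of $\epsilon$ and a constant, and $N\epsilon\to0$. Under these conditions the standard Dirichlet estimate (Ghosal and van der Vaart, 2017, Lemma G.13) gives this event probability at least $\exp\{-CN\log(1/\epsilon)\}$. This is (b1) with $\gamma=2/5$. □
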